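# The High-SNR Capacity of the Dirty Tape Channel for Every Interference Power

Claude

*Autonomous unpublished manuscript*

*Abstract*—The dirty tape channel is $Y=X+S+Z$, where $X$ has average power at most $P$, $Z$ is white Gaussian noise of power $P_z$, and the i.i.d. interference $S$ is known causally to the transmitter. For arbitrarily strong interference, causality is known to cost 0.254 bit at high SNR. We determine the high-SNR capacity for every interference distribution of finite variance. With $\gamma=P/P_z$, the capacity is $\frac12\ln\gamma-\Lambda+O(\ln\gamma/\gamma)$, uniformly in the distribution. The loss $\Lambda$ is given by a variational formula without auxiliary random variables, and equally by a convex program over one multiplier and one scalar function. Randomized scalar quantizers are asymptotically optimal. For Gaussian interference of power $\rho P$, we find the expansions of $\Lambda$ for small and large $\rho$, and show that time-sharing between compensation and lattice precoding is suboptimal for every $\rho>0$. The same loss determines the capacity region of the two-receiver broadcast dirty tape channel in the limit of vanishing noise.

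## I. Introduction

Shannon [1] showed that a transmitter which learns an i.i.d. channel state causally should code over maps from states to inputs. For the Dirty Tape Channel (DTC) $Y=X+S+Z$, his formula takes the form used by Khosravi-Farsani, Akhbari and Aref [2]:

$$C(P,P_z)=\sup I(U;Y),\qquad U\text{ independent of }S,\quad X=f(U,S),\quad \mathbb E X^2\le P. \tag{1}$$

When the interference is Gaussian and known noncausally, Costa [3] proved that it costs nothing. The causal problem has resisted evaluation, since (1) ranges over distributions on a function space.

Two closed-form achievable rates are standard for Gaussian interference of power $P_s$. In the notation of [2], they are

$$C_1=\max_{0\le\beta\le\sqrt{P/P_s}}\frac12\ln\Big(1+\frac{P-\beta^2P_s}{P_z+(1-\beta)^2P_s}\Big),\qquad C_3=\Big[\frac12\ln\Big(1+\frac P{P_z}\Big)-\Lambda_\infty\Big]^+, \tag{2}$$

where $\Lambda_\infty=\frac12\ln(\pi e/6)$, about 0.254 bit. The first is the compensation rate of Willems [4], who also proposed concentrating the interference on a grid. The second is the inflated lattice rate of Erez, Shamai and Zamir [5]. The authors of [2] time-share these schemes to obtain a rate $C_4$. They show that neither linear maps nor jointly Gaussian variables can exceed $C_1$, and they leave open which $f$ and $U$ are optimal.

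The closest earlier converse is in [5]. By a reduction to entropy-coded quantization, it shows that $C_3$ is asymptotically tight at high SNR for *worst-case* interference. Kesal and Erez [6] gave an upper bound for that model which is useful at low SNR. Neither bound applies to interference of a given finite power. Farmanbar and Khandani [7] studied discrete interference by linear programming, and Borade and Zheng [8] studied the low-power limit. As far as we know, the high-SNR loss has not been determined for Gaussian interference at any ratio $0<P_s/P<\infty$.

We prove that, for every interference distribution of finite variance,

$$C(P,P_z)=\frac12\ln\gamma-\Lambda+O\Big(\frac{\ln\gamma}{\gamma}\Big),\qquad \gamma=\frac P{P_z}\ge3,$$

with an absolute implied constant. Here $\Lambda$ is the entropy lost when the usual maximum-entropy problem for $h(X|S)$ is restricted to test channels whose output reveals only an interval containing $S$. For Gaussian interference, $\Lambda$ is a continuous nondecreasing function of $\rho=P_s/P$. It behaves as $\rho/2$ for small $\rho$, and as $\Lambda_\infty-1/(50\rho^2)$ for large $\rho$. We also obtain the vanishing-noise capacity region of the two-receiver broadcast DTC.

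Several ingredients come from earlier work. The link to quantization and the inflation of the transmitted signal are from [5]. We use the cell reassignment rule of entropy-constrained quantization [9] and the view of a scalar quantizer as a path in a graph [10]. Our test channels are a subclass of the singular channels of channel simulation [11]. The main new steps are an exact duality for randomized quantizers (Theorem 1) and a distribution-free way of removing the noise (Lemma 2).

Section II sets up the model and the variational problems. Section III contains the results and their proofs.

## II. Channel Models and Definitions

Logarithms are natural. Intervals may be unbounded or consist of one point.

*Definition 1:* In the DTC, $Y_t=X_t+S_t+Z_t$. The $S_t$ are i.i.d. with a law $\mu$ of finite variance, and the $Z_t$ are i.i.d. $\mathcal N(0,P_z)$, independent of the states and the message. The input $X_t$ is a function of the message and $S^t$, and has average power at most $P$. The receiver does not know the states. The capacity is (1); see [1], [2], [5].

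*Definition 2:* An *interval channel* from $S$ to a real variable $V$ has a conditional density

$$p(v|s)=w(v)\,\mathbf 1\{s\in A(v)\},$$

where $w\ge0$ and each $A(v)$ is an interval. Thus, given $V=v$, the law of $S$ is $\mu$ conditioned on $A(v)$. Set

$$\Gamma(P)=\sup_{\substack{\text{interval channels}\\ \mathbb E(V-S)^2\le P}}h(V|S),\qquad \Lambda=\frac12\ln(2\pi eP)-\Gamma(P). \tag{3}$$

Two interval channels correspond to the schemes in (2). If $S$ has mean zero and variance $P_s<P$, one may take $V\sim\mathcal N(0,P-P_s)$ independent of $S$. One may always take $V=S+T$, with $T$ uniform, centered and of variance $P$. Their entropies are

$$\Gamma_1(P)=\tfrac12\ln\big(2\pi e(P-P_s)\big),\qquad \Gamma_3(P)=\tfrac12\ln(12P).$$

We put $\Gamma_1(P)=-\infty$ for $P\le P_s$. The second example and the maximum entropy theorem give

$$\tfrac12\ln(12P)\le\Gamma(P)\le\tfrac12\ln(2\pi eP),\qquad\text{so}\quad 0\le\Lambda\le\Lambda_\infty. \tag{4}$$

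*Definition 3:* A *quantizer strategy* is a pair $(U,V)$ with $U$ independent of $S$ and $V=Q(U,S)$, where the $Q(u,\cdot)$ are step functions with a bounded number of steps and $V$ has a density. Its *distortion* is $\mathbb E(V-S)^2$, and its *value* is $h(V)-H(V|U)$.

*Definition 4:* For $\lambda>0$ and $g\in L^1(\mu)$, let

$$q(v)=\sup_{A}\ \mu(A)\exp\Big(-\mathbb E\big[\lambda(v-S)^2+g(S)\,\big|\,S\in A\big]\Big), \tag{5}$$

where $A$ ranges over intervals of positive probability, and let

$$\Phi_P(\lambda,g)=\lambda P+\mathbb E g(S)+\ln\int q(v)\,dv .$$

Adding a constant to $g$ does not change $\Phi_P$. We call $(\lambda,g)$ *normalized* if $\int q=1$.

The function $\psi(v)=\ln q(v)+\lambda v^2$ is a supremum of affine functions. It is therefore convex, and it is finite everywhere if $q$ is integrable. Likewise $\ln q(v)$ is convex in $(\lambda,g)$, so $\Phi_P$ is convex by Hölder's inequality. Jensen's inequality gives

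$$q(v)\le\mathbb E\,e^{-\lambda(v-S)^2-g(S)}. \tag{6}$$

## III. Main Results

Section III-A solves the noiseless problem, and Section III-B derives the capacity from it. Sections III-C and III-D treat Gaussian interference and the broadcast channel.

*III-A) The noiseless problem:*

*Theorem 1:* For every $\mu$ of finite variance and every $P>0$,

$$\Gamma(P)=\inf_{\lambda>0,\ g\in L^1(\mu)}\Phi_P(\lambda,g).$$

In particular, $\Gamma$ is concave and continuous. There are quantizer strategies of distortion at most $P$ whose values come arbitrarily close to $\Gamma(P)$.

*Proof:* Denote the infimum by $\Gamma^*(P)$.

*Step 1: $\Gamma\le\Gamma^*$.* The output density of an interval channel is $r(v)=w(v)\mu(A(v))$. Taking $A=A(v)$ in (5) gives

$$-\ln w(V)\le\ln\frac{q(V)}{r(V)}+\mathbb E\big[\lambda(V-S)^2+g(S)\,\big|\,V\big].$$

Expectation and Jensen's inequality yield $h(V|S)\le\Phi_P(\lambda,g)$.

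*Step 2: a program with finitely many constraints.* Fix $0<P'<P$. Choose $\epsilon>0$ and a partition of $\mathbb R$ into consecutive intervals $E_1,\dots,E_m$ of positive probability, called bins, such that

$$(1+\epsilon)P'+(2+1/\epsilon)\,\delta^2\le P. \tag{7}$$

Here $\bar S$ is the conditional mean of $S$ given its bin, and $\delta^2=\mathbb E(S-\bar S)^2$. Let $\mathcal A$ be the family of nonempty unions of consecutive bins.

Choose a joint law for a random $\mathsf A\in\mathcal A$ and a real $V$ of finite variance and finite differential entropy. Given $(\mathsf A,V)$, draw $S$ from $\mu(\cdot|\mathsf A)$. Let $M$ be the value of the program

$$\sup\ \big[h(V)+\mathbb E\ln\mu(\mathsf A)\big]\quad\text{subject to}\quad \Pr(S\in E_k)=\mu(E_k)\ \ \forall k,\qquad \mathbb E(V-S)^2\le P. \tag{8}$$

The bin constraints say exactly that $S\sim\mu$.

The objective is concave in the joint law, the constraints are linear, and the objective is bounded above because $\mathbb EV^2$ is bounded. Using single bins, with $V$ equal to $\bar S$ plus a little noise, we can meet every small perturbation of the bin probabilities with distortion below $P$. The value is therefore a finite concave function of the constraint levels near the given ones, and it has a supergradient. This provides $\lambda\ge0$ and a function $g$, constant on bins, with

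$$M=\lambda P+\mathbb E_\mu g+\sup\Big\{h(V)+\mathbb E\big[\ln\mu(\mathsf A)-\lambda(V-S)^2-g(S)\big]\Big\},$$

where the supremum is unconstrained.

Let $\bar q$ be (5) with $A$ restricted to $\mathcal A$. Optimizing $\mathsf A$ for each $v$, and then the density of $V$, gives

$$M=\lambda P+\mathbb E_\mu g+\ln\int\bar q. \tag{9}$$

Since $M$ is finite, $\lambda>0$.

*Step 3: $\Gamma^*(P')\le M$.* Let $\tau$ be the conditional variance of $S$ given its bin, so that $\mathbb E\tau=\delta^2$. Fix $v$, and put

$$b=\ln\bar q(v)+\lambda(v-\bar S)^2+\lambda\tau+g(S).$$

This is constant on bins. By the definition of $\bar q$,

$$\mu(A)\ln\mu(A)-\mathbb E[b\,\mathbf 1_A]\le0\qquad\text{for }A\in\mathcal A\cup\{\emptyset\}.$$

An arbitrary interval covers at most two bins partially. The left side is convex in the covered fractions of those bins, and the extreme fractions give members of $\mathcal A\cup\{\emptyset\}$. So the inequality holds for every interval.

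Now $(v-\bar S)^2\le(1+\epsilon)(v-S)^2+(1+1/\epsilon)(S-\bar S)^2$. Hence the pair

$$\lambda'=(1+\epsilon)\lambda,\qquad g'=g+\lambda\tau+\lambda(1+1/\epsilon)(S-\bar S)^2$$

gives a function (5) that is at most $\bar q$. By (7) and (9), $\Phi_{P'}(\lambda',g')\le M$.

*Step 4: realizing a feasible point of (8).* The distortion equals $\mathbb EV^2+\mathbb ES^2-2\mathbb E[Vm_{\mathsf A}]$, where $m_A=\mathbb E[S|S\in A]$. Keep the marginal laws of $V$ and $\mathsf A$, and recouple them so that $m_{\mathsf A}$ is nondecreasing in $V$. This maximizes $\mathbb E[Vm_{\mathsf A}]$, so it preserves feasibility and the objective. Since $V$ has a density $r$, we may take $\mathsf A$ to be a function $A(V)$. The result is an interval channel with $w(v)=r(v)/\mu(A(v))$, and $h(V|S)$ equals the objective. Thus $M\le\Gamma(P)$.

To obtain a quantizer strategy, put $x_A=\Pr(\mathsf A=A)/\mu(A)$. The bin constraints read

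$$\sum_{A\supset E_k}x_A=1\qquad\text{for every }k.$$

Subtract consecutive equations. At each inner bin boundary, the total weight of intervals ending there equals that of intervals starting there. The total weight starting at $-\infty$ is one.

Build a random partition from left to right. At each boundary reached, choose the next cell among the intervals starting there, with probabilities proportional to $x_A$. By induction on its left endpoint, $A$ is a cell with probability $x_A$. Give each cell $A$ an independent level, drawn from the law of $V$ given $\mathsf A=A$.

Let $U$ consist of the partition and the levels, and let $Q(U,s)$ be the level of the cell containing $s$. This reproduces the joint law of $(S,V)$. The levels are almost surely distinct, so

$$H(V|U)=-\sum_Ax_A\,\mu(A)\ln\mu(A)=-\mathbb E\ln\mu(\mathsf A).$$

The value of this strategy is the objective of (8).

We have shown $\Gamma^*(P')\le M\le\Gamma(P)\le\Gamma^*(P)$ for all $P'<P$. Hence $\Gamma^*$ is finite. It is concave as an infimum of affine functions, and therefore continuous. Letting $P'\uparrow P$ proves all the claims. ∎

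*Remark:* Each interval channel gives a lower bound on $\Gamma$, and each pair $(\lambda,g)$ gives an upper bound. For $m$-ary interference, the dual is a convex program in $m+1$ real variables. If $S=\pm a$ with equal probabilities, symmetry and convexity allow $g=0$, and

$$\Gamma(P)=\inf_{\lambda>0}\Big[\lambda P+\ln\int\max\big\{e^{-\lambda(v^2+a^2)},\ \tfrac12e^{-\lambda(|v|-a)^2}\big\}\,dv\Big].$$

*III-B) The capacity at high SNR:*

The converse needs two lemmas. The first applies a dual pair to an arbitrary map, which need not be a quantizer.

*Lemma 1:* Let $(\lambda,g)$ be normalized. Let $V$ be a function of $S$ with $x^2=\mathbb E(V-S)^2<\infty$, and let $J$ be a discrete function of $V$ with $H(J)<\infty$. Put $d^2=\mathbb E\operatorname{Var}(V|J)$. Then

$$\mathbb E[-\ln q(V+Z)]\le\mathbb Eg(S)+H(J)+\lambda\big(x^2+P_z+2d^2+2dx\big).$$

*Proof:* Number the values of $J$ that have positive probability as $1,2,\dots$. Write $p_j=\Pr(J=j)$, $v_j=\mathbb E[V|J=j]$, and

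$$a_j(s)=\ln p_j-\ln q(v_j)-\lambda(v_j-s)^2.$$

Fix $n$, and let $A_j$ be the set on which $a_j$ is the largest of $a_1,\dots,a_n$, with ties given to the smallest index. The differences $a_i-a_j$ are affine in $s$, so each $A_j$ is an interval or is empty. Applying (5) to $A_j$ at the point $v_j$ gives

$$\mathbb E\max_{j\le n}a_j(S)\le\mathbb Eg(S)+\sum_{j\le n}\mu(A_j)\ln\frac{p_j}{\mu(A_j)}\le\mathbb Eg(S).$$

By monotone convergence, $\mathbb E\,a_J(S)\le\mathbb Eg(S)$. Since $\mathbb E(v_J-S)^2\le(x+d)^2$, we obtain

$$\mathbb E[-\ln q(v_J)]\le\mathbb Eg(S)+H(J)+\lambda(x+d)^2.$$

Finally, $-\ln q(v)=\lambda v^2-\psi(v)$ with $\psi$ convex, and $\mathbb E[V+Z|J]=v_J$. Hence

$$\mathbb E[-\ln q(V+Z)]\le\mathbb E[-\ln q(v_J)]+\lambda(d^2+P_z).$$

Combining the last two bounds proves the lemma. ∎

The second lemma finds a partition for which the information passing through the noise pays for both the entropy of the cell and the spread within it.

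*Lemma 2:* Let $V$ have finite variance and be independent of $Z$. Let $0<\eta\le1/3$ and $\kappa=8000P_z\ln(1/\eta)$. There is a discrete function $J$ of $V$ such that

$$H(J)+\frac1\kappa\,\mathbb E\operatorname{Var}(V|J)\le I(V;V+Z)+3\eta.$$

*Proof:* Let $\nu$ be the law of $V$, and put $k(t)=e^{-t^2/(8P_z)}$ and $m(v)=\int k(v-v')\,\nu(dv')$. We use the Bhattacharyya bound (see [12])

$$I(V;V+Z)\ge-\mathbb E\ln m(V). \tag{10}$$

To verify it, let $\varphi$ and $p$ be the densities of $Z$ and $Y=V+Z$, and put $\chi(y)=\int\sqrt{\varphi(y-v)}\,\nu(dv)$. Then

$$\frac{p(Y)}{\varphi(Z)}=\frac{\chi(Y)}{\sqrt{\varphi(Z)}}\cdot\frac{p(Y)}{\chi(Y)\sqrt{\varphi(Z)}}.$$

The first factor has conditional mean $m(V)$ given $V$, and the second has mean one. Taking logarithms and applying Jensen's inequality to each factor gives (10).

Let $r=\sqrt{8P_z\ln(1/\eta)}$, so that $k(r)=\eta$. Tile $\mathbb R$ by half-open windows of length $2r$, and group them into consecutive blocks of eight. In block $n\in\mathbb Z$, select a window of least $\nu$-mass. Call its mass $a_n$ and its midpoint $t_n$. The cells $A_n=[t_n,t_{n+1})$ have lengths between $2r$ and $30r$. Let $J$ be the index of the cell containing $V$, and let $p_n=\nu(A_n)$.

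By (10) and $\ln t\le t-1$,

$$H(J)-I(V;V+Z)\le\mathbb E\frac{m(V)}{p_J}-1=\Theta-\Xi, \tag{11}$$

where, omitting cells of mass zero,

$$\Theta=\sum_n\frac1{p_n}\iint_{A_n\times A_n^c}k(v-v')\,d\nu\,d\nu,\qquad \Xi=\sum_n\frac1{p_n}\iint_{A_n\times A_n}\big(1-k(v-v')\big)\,d\nu\,d\nu.$$

*Bound on $\Theta$.* We have $\Theta\le\mathbb E\sum_{n\ne J}k(\operatorname{dist}(V,A_n))$. If the nearest cut on one side of $V$ is at distance $t$, the cells on that side are at distances at least $t,t+2r,t+4r,\dots$. Their total contribution is at most

$$\mathbf 1\{t<r\}+\sum_{i\ge1}\eta^{i^2}\le\mathbf 1\{t<r\}+\tfrac32\eta.$$

The event $t<r$ can occur on only one side, and it places $V$ in a selected window. Thus $\Theta\le\sum_na_n+3\eta$.

*Bounds on $\Xi$.* Suppose $A_n$ contains $\alpha_n$ whole windows of block $n$. It then contains $7-\alpha_{n+1}$ whole windows of block $n+1$. For any $v$, at most two windows meet $(v-r,v+r)$, and $1-k(v-v')\ge2/3$ for $v'$ in any other window. So the $n$th term of $\Xi$ is at least

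$$\tfrac23\big[(\alpha_n-2)a_n+(5-\alpha_{n+1})a_{n+1}\big].$$

When $p_n=0$ this expression is nonpositive. Summing over all $n$ gives $\Xi\ge2\sum_na_n$, so (11) is at most $3\eta-\Xi/2$.

Also, $1-k(t)$ is concave in $t^2$ and $1-k(30r)\ge0.9$. Hence $1-k(t)\ge t^2/(1000r^2)=t^2/\kappa$ for $|t|\le30r$. It follows that $\Xi\ge2\,\mathbb E\operatorname{Var}(V|J)/\kappa$, which completes the proof. ∎

*Theorem 2:* Let $\mu$ have finite variance.

1) For all $P,P_z>0$,
$$C(P,P_z)\ge C_5:=\sup_{D>0}\Big[\Gamma(D)-\frac12\ln\Big(2\pi e\big(P_z+(\sqrt D-\sqrt P)^2\big)\Big)\Big]. \tag{12}$$

2) There is an absolute constant $K$ such that, whenever $\gamma=P/P_z\ge3$,
$$\frac12\ln\gamma-\Lambda\ \le\ C(P,P_z)\ \le\ \frac12\ln\gamma-\Lambda+K\,\frac{\ln\gamma}{\gamma}. \tag{13}$$

*Proof:* Take a quantizer strategy $(U,V)$ of distortion at most $D$, and send $X=\alpha(V-S)$ with $\alpha=\sqrt{P/D}$. Then

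$$I(U;Y)\ge I(V;Y)-H(V|U)\ge h(V)-H(V|U)-h(V-Y). \tag{14}$$

The second moment of $V-Y=(1-\alpha)(V-S)-Z$ is at most $(\sqrt D-\sqrt P)^2+P_z$. Theorem 1 now gives (12). The choice $D=P$ gives the lower bound in (13).

For the upper bound, suppose first that $64000\ln\gamma\le\gamma$. Fix $0<\epsilon<1/4$, and choose a normalized pair with $\lambda P+\mathbb Eg(S)\le\Gamma(P)+\epsilon$. By (4) and Theorem 1,

$$\tfrac12\ln(6P)\le\Gamma(P/2)\le\tfrac12\lambda P+\mathbb Eg(S)\le\tfrac12\ln(2\pi eP)+\epsilon-\tfrac12\lambda P.$$

Thus $\lambda P\le2$. Set $\eta=1/\gamma$ in Lemma 2, so that $4\lambda\kappa\le1$.

Consider any $U$ and $f$ in (1). For almost every $u$, the variable $V=S+f(u,S)$ has $x_u^2=\mathbb E(V-S)^2<\infty$. Apply Lemma 2 to $V$, and then Lemma 1 to the resulting $J$. Since $h(Y|U=u)=h(Z)+I(V;V+Z)$,

$$\begin{aligned}
\mathbb E[-\ln q(Y)|U=u]-h(Y|U=u)+h(Z)&\le\mathbb Eg(S)+\lambda(x_u^2+P_z)+3\eta+2\lambda d^2+2\lambda dx_u-d^2/\kappa\\
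&\le\mathbb Eg(S)+\lambda(x_u^2+P_z)+3\eta+2\lambda^2\kappa x_u^2.
\end{aligned}$$

The last step uses $2\lambda\le1/(2\kappa)$ and maximizes over $d$. The final bound does not involve $J$, so no measurable choice of partitions is needed.

Average over $u$, and use $h(Y)\le\mathbb E[-\ln q(Y)]$. This gives

$$I(U;Y)+h(Z)\le\Gamma(P)+\epsilon+\frac{5+64000\ln\gamma}{\gamma}.$$

Letting $\epsilon\to0$ proves (13) in this case.

If $64000\ln\gamma>\gamma$, use the interference-free bound $C\le\frac12\ln(1+\gamma)$. It exceeds $\frac12\ln\gamma-\Lambda$ by less than one. Hence $K=64005$ works in both cases. ∎

*Remarks:*

1) The theorem answers the question of [2] about $f$ and $U$ in the high-SNR limit. One may take $U$ to be a Markov chain of thresholds together with independent levels, and $f(U,s)$ to be the quantization error $Q(U,s)-s$.

2) We have not tried to reduce $K$, and the upper bound in (13) is meant asymptotically. Its order is optimal up to the logarithm: for $S=0$, the capacity exceeds the lower bound by $\frac12\ln(1+1/\gamma)$.

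*III-C) Gaussian interference:*

Let $S\sim\mathcal N(0,P_s)$ with $P_s>0$. By scaling, $\Lambda$ depends only on $\rho=P_s/P$.

*Theorem 3:*

1) $\Lambda(\rho)$ is continuous and nondecreasing, and $0<\Lambda(\rho)<\Lambda_\infty$.

2) At every $P>0$, $\Gamma$ strictly exceeds the upper concave envelope of $\max(\Gamma_1,\Gamma_3)$.

3) As $\rho\to0$, $\Lambda(\rho)=-\frac12\ln(1-\rho)+O(\rho^n)$ for every $n$.

4) As $\rho\to\infty$,
$$\Lambda(\rho)=\frac12\ln\frac{\pi e}6-\frac{1+o(1)}{50\rho^2}.$$

*Proof of 2):* Suppose that $\Gamma(D)=\Gamma_i(D)$ for some $D$ and some $i\in\{1,3\}$. A supporting line of $\Gamma$ at $D$ is then tangent to $\Gamma_i$, so its slope is $\lambda=\Gamma_i'(D)>0$. The channel defining $\Gamma_i(D)$ must therefore maximize $h(V|S)-\lambda\mathbb E(V-S)^2$ among interval channels. We improve each of the two channels.

For $i=1$, let $G\sim\mathcal N(0,D-P_s)$ be independent of $S$. Put $V=G$ if $|G|\le a$, and $V=|G|\operatorname{sign}(S)$ otherwise. This is an interval channel. Compared with $V=G$, its entropy $h(V|S)$ is lower by $\Pr(|G|>a)\ln2$, and its distortion is lower by at least $2a\,\mathbb E|S|\Pr(|G|>a)$. For large $a$ this is an improvement.

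For $i=3$, let $T$ be uniform on $[-\ell/2,\ell/2]$, where $\ell^2=12D$, and let $\omega=2\pi/\ell$. Put

$$V=S+T+\epsilon\sin\omega(S+T).$$

For small $|\epsilon|$, this is an increasing function of $S+T$, so it defines an interval channel. Its entropy is

$$\ln\ell+\mathbb E\ln\big(1+\epsilon\omega\cos\omega(S+T)\big)=\ln\ell+O(\epsilon^2).$$

Its distortion is $D+\epsilon(\ell/\pi)e^{-\omega^2P_s/2}+O(\epsilon^2)$. A small negative $\epsilon$ gives an improvement.

Thus $\Gamma>\max(\Gamma_1,\Gamma_3)$ everywhere. A supporting line of $\Gamma$ at $P$ has positive slope. Its excess over $\max(\Gamma_1,\Gamma_3)(D)$ is positive and continuous, and tends to infinity as $D\to0$ or $D\to\infty$. The excess is therefore bounded away from zero, which proves 2).

*Proof of 3):* The bound $\Gamma\ge\Gamma_1$ gives $\Lambda\le-\frac12\ln(1-\rho)$. For the reverse bound, take $P_s=1$, $\lambda=1/(2(P-1))$ and $g(s)=-\lambda s^2$. Then

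$$\Phi_P(\lambda,g)=\Gamma_1(P)+\ln\mathbb E\Psi(G),\qquad \Psi(t)=\sup_A\mu(A)e^{tm_A},\quad G\sim\mathcal N(0,2\lambda).$$

For any set $A$ of probability $p>0$, Jensen's inequality gives $pe^{tm_A}\le e^{t^2/2}$ for all $t$. Hence $\Psi(t)\le e^{t^2/2}$ and $|m_A|\le\sqrt{2\ln(1/p)}$.

Suppose $0<|t|\le1/2$ and $pe^{tm_A}>1$. Then $\ln(1/p)<2t^2$, so $p>1/2$. Put $\epsilon=1-p$. Applying the bound on means to $A^c$ gives $|m_A|\le2\epsilon\sqrt{2\ln(1/\epsilon)}$. Since $\ln p\le-\epsilon$, we must have $\epsilon<e^{-1/(8t^2)}$. Therefore

$$\ln\Psi(t)\le e^{-1/(16t^2)}\qquad(0<|t|\le1/2).$$

So for each $n$ there is a constant $c_n$ with $\Psi(t)\le1+c_nt^{2n}e^{t^2/2}$ for all $t$. It follows that $\mathbb E\Psi(G)\le1+O(\lambda^n)$, and $\lambda\sim\rho/2$.

*Proof of 4):* Let $P_s=\sigma^2\to\infty$. Let $\xi$ be standard normal, and write $\mathrm{He}_2=\xi^2-1$ and $\mathrm{He}_4=\xi^4-6\xi^2+3$. Fix a smooth compactly supported $F$ with $\mathbb EF(\xi)=0$, and put $\theta(s)=\sigma^{-2}F(s/\sigma)$. Gaussian integration by parts gives

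$$\mathbb EF''(\xi)=\mathbb E[\xi F'(\xi)]=\mathbb E[F\,\mathrm{He}_2]. \tag{15}$$

Such functions $F$ are dense among the mean-zero functions in $L^2$ of the standard normal law, and $\mathbb E\,\mathrm{He}_2^2=2$.

*Lower bound on $\Gamma$.* Let $T$ be uniform on $[-\frac12,\frac12]$, and define $V$ by $\int_S^Ve^{-\theta(t)}dt=T$. This is an interval channel with $w=e^{-\theta}$. With $\theta$ and its derivatives evaluated at $S$, Taylor expansion gives, uniformly,

$$V-S=e^{\theta}T+\tfrac12\theta'T^2+\tfrac16\theta''T^3+O(\sigma^{-5}).$$

Since $\mathbb ET^2=1/12$ and $\mathbb ET^4=1/80$, the distortion $D$ and the entropy satisfy

$$12D=1+2\mathbb E\theta^2+\tfrac1{20}\mathbb E\theta''+O(\sigma^{-5}),\qquad h(V|S)=\mathbb E\theta(V)=\tfrac1{24}\mathbb E\theta''+O(\sigma^{-5}).$$

Hence

$$\Gamma(D)-\Gamma_3(D)\ge\sigma^{-4}\,\mathbb E\big[\tfrac1{60}F\,\mathrm{He}_2-F^2\big]+O(\sigma^{-5}).$$

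The expectation tends to $1/7200$ as $F\to\mathrm{He}_2/120$ in $L^2$. The ratio $\rho=\sigma^2/D\sim12\sigma^2$ is continuous in $\sigma$, so it takes every large value. Since $144/7200=1/50$, we obtain $\liminf\rho^2(\Lambda_\infty-\Lambda)\ge1/50$.

*Upper bound on $\Gamma$.* Take $P=1/12$, $\lambda=6$ and $g=\theta$, and let $p$ be the density of $S$. Substituting $e^{-c}=\sup_te^{1-t}(t-c)$ into (5), with $t=6u+\theta(v)$, gives

$$q(v)\le p(v)\,e^{-\theta(v)}\sup_{u\in\mathbb R}B(u),$$

$$B(u)=e^{1-6u}\int\big(6u-6x^2-\theta(v+x)+\theta(v)\big)^+\,\frac{p(v+x)}{p(v)}\,dx.$$

By (6), the range $|v|>\sigma\ln\sigma$ contributes $o(\sigma^{-4})$ to $\int q$. In the remaining range write $v=\sigma\xi$. All estimates below are uniform for $|\xi|\le\ln\sigma$.

The density ratio is $\exp(-\xi x/\sigma-x^2/(2\sigma^2))$. It is at most $e^{|x|}$, and tends to one locally uniformly in $x$. So $B$ converges uniformly to $B_0(u)=8(u^+)^{3/2}e^{1-6u}$. This function has a unique maximum at $u=1/4$, near which

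$$\ln B_0(u)=-\tfrac12-12(u-\tfrac14)^2+O(|u-\tfrac14|^3).$$

For large $\sigma$ we may therefore restrict $u$ to $[\frac18,\frac12]$.

Expand the density ratio in Hermite polynomials, and the positive part to first order in $\theta(v+x)-\theta(v)=O(\sigma^{-3})$. This gives

$$\frac{B(u)}{B_0(u)}=1+\frac{u\,\mathrm{He}_2}{10\sigma^2}+\frac1{\sigma^4}\Big(\frac{u^2\,\mathrm{He}_4}{280}+\frac{2\xi F'-F''}{24}\Big)+o(\sigma^{-4}).$$

Maximizing over $u$ yields

$$e^{1/2}\sup_uB(u)=1+\frac{\mathrm{He}_2}{40\sigma^2}+\frac1{\sigma^4}\Big(\frac{\mathrm{He}_2^2}{4800}+\frac{\mathrm{He}_4}{4480}+\frac{2\xi F'-F''}{24}\Big)+o(\sigma^{-4}).$$

Multiply by $p(v)e^{-\theta(v)}$, integrate, and use (15). Since $\Gamma_3(1/12)=0$, we get

$$\Gamma(P)-\Gamma_3(P)\le\Phi_P(6,\theta)\le\sigma^{-4}\Big(\mathbb E\big[\tfrac12F^2+\tfrac1{60}F\,\mathrm{He}_2\big]+\tfrac1{2400}\Big)+o(\sigma^{-4}).$$

As $F\to-\mathrm{He}_2/60$ in $L^2$, the coefficient tends to $\frac1{2400}-\frac1{3600}=\frac1{7200}$. Here $\rho=12\sigma^2$, so $\limsup\rho^2(\Lambda_\infty-\Lambda)\le1/50$.

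*Proof of 1):* Continuity follows from Theorem 1. Adding an independent Gaussian $S'$ to the interference cannot increase (1), because $I(U;Y)\le I(U,S';Y-S')$. Letting $P_z\to0$ in (13) gives monotonicity. Positivity then follows from 3), and $\Lambda<\Lambda_\infty$ follows from 2). ∎

*Corollary 1:* For Gaussian interference and all $P,P_s,P_z>0$, we have $C_5>\max(C_1,C_3)$. Consequently the capacity strictly exceeds the rate $C_4$ of [2].

*Proof:* The maximizer $\beta\in(0,1)$ in (2) satisfies $P+P_z+P_s=\beta P_s+P/\beta$, and substitution gives $C_1=-\frac12\ln(1-\beta)>0$. The bracket in (12) takes the same value at $D=P/\beta^2$ when $\Gamma$ is replaced by $\Gamma_1$. At $D=(P+P_z)^2/P$, with $\Gamma$ replaced by $\Gamma_3$, it equals $\frac12\ln(1+P/P_z)-\Lambda_\infty$. Theorem 3 makes both comparisons strict.

The rate $C_4$ is a finite convex combination of values of $C_1$ and $C_3$, at powers whose average is $P$. The second claim follows because the capacity is concave in $P$. ∎

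*III-D) The broadcast dirty tape channel:*

Let $Y_i=X+S+Z_i$ for $i=1,2$, with Gaussian noises of powers $0<N_1\le N_2$ and one private message per receiver. The transmitter knows $S$ causally. By Steinberg's theorem [13], the capacity region $\mathcal C$ is the closure of the set of nonnegative pairs satisfying

$$R_1\le I(U;Y_1|W),\qquad R_2\le I(W;Y_2), \tag{16}$$

where $U$ is independent of $S$, $W$ is a function of $U$, $X=f(U,S)$, and $\mathbb EX^2\le P$.

The finite-alphabet proof carries over to this model. Achievability is superposition coding over Shannon strategies. For the converse, take the noises physically degraded, and use $W_t=(M_2,Y_1^{t-1})$ and $U_t=(W_t,M_1,S^{t-1})$, where $M_1,M_2$ are the messages.

Define

$$L(R_1,R_2)=R_2+\tfrac12\ln\Big(2\pi e\big(N_1e^{2R_1}+N_2-N_1\big)\Big).$$

Without interference, the capacity region is $\{L\le\frac12\ln(2\pi e(P+N_2))\}$ [14]. The next theorem says that, as the noise vanishes, causally known interference simply replaces $P$ by $Pe^{-2\Lambda}$.

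*Theorem 4:* Fix $\mu$ of finite variance, $P>0$ and $\epsilon>0$. For all sufficiently small $N_2$ and all $0<N_1\le N_2$,

$$\{R_1,R_2\ge0:\ L\le\Gamma(P)-\epsilon\}\ \subset\ \mathcal C\ \subset\ \{R_1,R_2\ge0:\ L\le\Gamma(P)+\epsilon\}.$$

*Proof:* We begin with the converse. Consider any variables in (16), and put $V=X+S$ and $\delta=N_2^{1/4}$. Let $T$ be an independent uniform variable on $[0,1)$, and append it to both $U$ and $W$. This does not change (16). Put $J=\lfloor V/\delta+T\rfloor$.

The integer $J-\lfloor Y_i/\delta+T\rfloor$ has mean absolute value $\mathbb E|Z_i|/\delta\le N_2^{1/4}$. Hence $H(J|Y_i,T)\le\epsilon'$, where $\epsilon'$ depends only on $N_2$ and tends to zero with it. With $\Delta=H(J|W)-H(J|U)\ge0$, it follows that

$$\begin{aligned}
R_1&\le h(Y_1|W,J)+\Delta-h(Z_1)+\epsilon',\\
R_2&\le h(Y_2)-h(Y_2|W,J)-H(J|W)+\epsilon'.
\end{aligned}$$

The conditional entropy power inequality [14] gives

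$$e^{2h(Y_2|W,J)}\ge e^{2h(Y_1|W,J)}+2\pi e(N_2-N_1).$$

Together with the bound on $R_1$, this implies $L-R_2\le h(Y_2|W,J)+\Delta+\epsilon'$. Adding the bound on $R_2$ gives

$$L\le h(Y_2)-H(J|U)+2\epsilon'.$$

Fix a normalized pair with $\lambda P+\mathbb Eg(S)\le\Gamma(P)+\epsilon/2$. Apply Lemma 1 for each $u$, with $d\le\delta$, and average. We obtain

$$h(Y_2)-H(J|U)\le\Gamma(P)+\epsilon/2+\lambda\big(N_2+2\delta^2+2\delta\sqrt P\big).$$

For small $N_2$ this proves the outer bound.

For achievability, Theorem 1 provides $a_0>0$ and a quantizer strategy $(W,V)$ of distortion at most $P-a_0$ and value at least $\Gamma(P)-\epsilon/4$. For $a\le a_0$, send $X=V-S+G$ with an independent $G\sim\mathcal N(0,a)$, and let $U=(W,G)$.

Given $W$, the variable $V$ takes a bounded number of values. So $H(V|W,Y_1)\to0$ as $a+N_1\to0$, by bounded convergence. Decrease $a_0$ until this entropy is at most $\epsilon/4$ whenever $a+N_1\le2a_0$, and let $N_2\le a_0\min(1,\epsilon)$. By (14) and the chain rule,

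$$\begin{aligned}
I(W;Y_2)&\ge R_2':=\Gamma(P)-\tfrac\epsilon4-\tfrac12\ln\big(2\pi e(a+N_2)\big),\\
I(U;Y_1|W)&\ge R_1':=\tfrac12\ln(1+a/N_1)-\tfrac\epsilon4.
\end{aligned}$$

Given a pair with $L\le\Gamma(P)-\epsilon$, take $a=\min\{a_0,\ N_1(e^{2R_1+\epsilon/2}-1)\}$. Then $R_2'\ge R_2$. If $a<a_0$, we also have $R_1'=R_1$. If $a=a_0$, then

$$R_1'+R_2'\ge\Gamma(P)-\epsilon-\tfrac12\ln(2\pi eN_1)\ge R_1+R_2.$$

Receiver 1 decodes both layers, so the surplus $R_2'-R_2$ can carry part of its message. The pair is achievable in either case. ∎

These results do not determine the exact capacity at finite SNR, or the capacity regions of the two multiple access models in [2].
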